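\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Integrability of Gauge Symmetries in Optimal Control]{Integrability of Gauge Symmetries in Convex Optimal Control with First Class Primary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49K15, 49S05, 70H45, 70S10.}
\keywords{optimal control, second Noether theorem, gauge symmetry, open gauge algebra, Jacobi curve.}

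\begin{abstract}
The converse of the second Noether theorem produces infinitesimal gauge symmetries. We determine, locally, when they can be integrated, for smooth optimal control problems in which $H_{uu}$ is semidefinite of constant nonzero rank and every solution of $H_u=0$ lies on an extremal. The answer is read from a linear family of self-adjoint operators. The gauge algebra can be closed by a local choice of generators if and only if these operators commute. All gauge directions come from exact symmetries of finite order if and only if the operators are scalar. Nonlocal finite transformations always exist, and the spectrum gives, to first order, the shortest time interval on which they can depend. The obstructions occur already for rational convex Lagrangians of the calculus of variations.
\end{abstract}

\maketitle

\section{Introduction}

If the integral
\begin{equation}
\label{eq:basic}
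\int_a^b L\left(t,x(t),\dot x(t)\right)\dd t
\end{equation}
is invariant under a group depending on $k$ arbitrary functions, then its Euler-Lagrange expressions satisfy $k$ identities. This is the second theorem of Noether's memoir of 1918, and her statement ends by asserting the converse \cite{Noether}. What the identities give directly is a family of \emph{infinitesimal} transformations. Noether shows that they form a group when they contain no derivatives of $x$. She observes that otherwise the finite transformations may involve infinitely many derivatives, and she calls the converse complete in a special case where explicit formulas exist \cite[\S\S3--4]{Noether}. Modern versions of the converse are infinitesimal (\emph{see} \cite[Ch.~5]{Olver}, and \cite{AL} for problems with differential constraints; cf. also \cite{LS}).

Torres \cite{Torres} took the second theorem to optimal control. His hypothesis, like Noether's, is a finite one: an explicit transformation depending on arbitrary functions $p(t)$ and finitely many of their derivatives, and also on the control. He closes by pointing to problems that are invariant only to first order in $p$. The gap between the two notions raises three questions.
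\begin{itemize}
\item[(i)] Can the generators be chosen so that their commutators close on all trajectories, and not only on extremals?
\item[(ii)] Can they be chosen to come from exact transformations of finite order?
\item[(iii)] If not, how nonlocal must the finite transformations be?
\end{itemize}

One cannot answer by inspecting the natural generators. They may be modified by terms of any order that vanish on extremals, and further generators may be added. Indeed, if locality is given up, every gauge algebra can be closed \cite{BV}, and in phase space first class constraints can locally be made to commute \cite[Ch.~5]{HT}. The work closest to ours is that of Garc\'{\i}a and Pons \cite{GP} and of Louis-Martinez \cite{LM}. They compute the term by which the natural Lagrangian generators fail to close, and \cite{LM} notes that an algebra which looks open may be closed in disguise. We know of no earlier criterion that tells the two situations apart in this setting, or that settles (ii) or (iii).

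We answer the three questions locally, under two hypotheses stated in \S\ref{sec:problem}. The first is the Legendre condition with constant nonzero rank. The second says that the primary Dirac constraints are first class and that there are no others. For \eqref{eq:basic}, with $u=\dot x$, they mean that $L_{uu}\ge0$ has constant nonzero rank and that each null vector $\kappa$ of $L_{uu}$ gives a Noether identity $\kappa\cdot(L_x-\frac{\dd}{\dd t}L_u)\equiv0$. Everything is then governed by the operators
\begin{equation}
\label{eq:WCV}
-L_{uu}^{-1}\,L_{uuu}(\kappa,\cdot,\cdot)\quad\text{on }\R^n/\ker L_{uu}\,,\qquad\kappa\in\ker L_{uu}\,.
\end{equation}
The answer to (i) is positive exactly when they commute (Theorem~\ref{th:closed}). The answer to (ii) is positive exactly when they are scalar (Theorem~\ref{th:exact}). As for (iii), a transformation that moves an extremal by $\eps\kappa$ must read the trajectory on an interval of length at least $\eps$ times the diameter of the spectrum of \eqref{eq:WCV}, up to $o(\eps)$, and this length is attained (Theorem~\ref{th:window}). The lower bound assumes no continuity, invertibility or group property of the transformations. Examples in \S\ref{sec:examples} show that both obstructions occur.

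\section{The Optimal Control Problem}
\label{sec:problem}

We study the problem
\begin{equation*}
\int_a^b L(t,x,u)\,\dd t\longrightarrow\min\,,\qquad \dot x=\varphi(t,x,u)\,,\qquad x\in\R^n,\ u\in\Omega\,,
\end{equation*}
with $\Omega\subseteq\R^r$ open. All data and curves are $C^\infty$. Let $x_0$ be the accumulated cost, and put $y=(x_0,t,x)$ and $f=(L,1,\varphi)$. A \emph{trajectory} is a solution of $\dot y=f(y,u)$. We assume that $f_u$ is injective, so that no control is redundant.

Let $H=\psi_0L+\psi\cdot\varphi$ and $\Psi=(\psi_0,-H,\psi)$. The condition $H_u=0$ defines the manifold
\begin{equation*}
\Gamma=\{(y,u,\Psi):\Psi f=0,\ \Psi f_u=0\}\,.
\end{equation*}
An \emph{extremal} is a curve in $\Gamma$ with $\dot y=f$ and $\dot\Psi=-\Psi f_y$. We fix a base point $(\bar y,\bar u,\bar\Psi)\in\Gamma$, normal or abnormal, with time coordinate $\bar t$. \emph{Throughout the paper} we assume that on a neighborhood of this point in $\Gamma$:
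\begin{description}
\item[(H1)] the form $H_{uu}=\Psi f_{uu}$ is negative semidefinite, of constant rank $\rho\ge1$;
\item[(H2)] every point lies on an extremal.
\end{description}
We put $k=r-\rho$. Hypothesis (H2) is automatic when $L$ and $\varphi$ depend only on $u$. All statements are local: states, controls and multipliers are confined to sufficiently small neighborhoods of the base point. The three lemmas below adapt classical facts to this setting.

Consider the cone of velocities $C_y=\{cf(y,u):c>0\}$, and at $v=cf(y,u)$ the spaces
\begin{equation*}
\cT=T_vC_y=\R f+\operatorname{im}f_u\,,\qquad E=\R f+f_u(\ker H_{uu})\,,
\end{equation*}
of dimensions $r+1$ and $k+1$. The first lemma is the linearity of the fibers of a Gauss map (cf. \cite{AG}).

\begin{lemma}
\label{l:ruling}
The space $E$ does not depend on $\Psi$. There is a function $s(t,x,u)\in\R^\rho$, submersive in $u$, such that $\cT$ and $E$ depend only on $(y,s)$. Each level set of $s$ in $C_y$ is an open subset of the corresponding $E$.
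\end{lemma}

\begin{proof}
Let $\mathrm{II}:\cT\times\cT\to\R^{n+2}/\cT$ be the second fundamental form of $C_y$, so that $E=\ker\Psi\mathrm{II}$. For $\Psi'\perp\cT$ and small $\eps$, both forms $(\Psi\pm\eps\Psi')\mathrm{II}$ are negative semidefinite. On a vector of $E$ their values add up to zero, so this vector is in the kernel of both. Hence $E=\ker\mathrm{II}$.

The Gauss map $v\mapsto\cT$ therefore has constant rank $\rho$, and factors through a submersion $s$. If $\Psi^j(s)$ is a basis of $\cT^\perp$, then $E$ is the common kernel of the $\Psi^j$ and of their first derivatives in $s$. So $E$ depends only on $(y,s)$. A level set of $s$ has dimension $k+1$ and lies in $E$, because $v\in E$.
\end{proof}

\begin{definition}
Given $(y,u)$ and $w\in E$, extend $w$ to a function $w(u)\in E(y,u)$. We define the endomorphism $W(w)$ of $\cT/E$ by
\begin{equation*}
W(w):\ f_u\,\delta u\longmapsto w_u\,\delta u\pmod E\,.
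\end{equation*}
We write $\ker W=\{w\in E:W(w)=0\}$.
\end{definition}

These operators are familiar from the geometry of degenerate Gauss maps, where they determine the focal points \cite{AG}. If $\varphi=u$, differentiation of $L_{uu}\kappa=0$ shows that $W(f_u\kappa)$ is the operator \eqref{eq:WCV}.

Split the coordinates as $y=(\eta,\xi)$, where $\eta=(\eta^0,\ldots,\eta^k)$ restricts to coordinates on $E$ and $\eta^0=t$. Then $E$ has a basis $Y_i=\partial_{\eta^i}+Z_i(y,s)\partial_\xi$, and we write $w=w^iY_i$, with summation over $i=0,\ldots,k$. By Lemma~\ref{l:ruling} we may take $(s,\dot\eta^1,\ldots,\dot\eta^k)$ as controls, and the system becomes
\begin{equation}
\label{eq:system}
\dot\xi=\dot\eta^iZ_i(y,s)\,.
\end{equation}
Put
\begin{equation*}
A(w)=w^i\partial_sY_i\,,\qquad G(w)=-\Psi\,w^i\partial_s^2Y_i\,.
\end{equation*}
For $v\in C_y$, the map $A(v)$ is an isomorphism of $\R^\rho$ onto $\cT\cap\ker\dd\eta\simeq\cT/E$, and $G(v)$ is positive definite by (H1). By linearity every $A(w)$ takes values in $\cT\cap\ker\dd\eta$. Modulo $E$ we have $f_u=A(v)s_u$ and $w_u=A(w)s_u$, where $v=f$. So $W$ is well defined and, after identifying $\cT/E$ with $\R^\rho$ through $A(v)$,
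\begin{equation}
\label{eq:AG}
A(w)=A(v)W(w)\,,\qquad G(w)=G(v)W(w)\,.
\end{equation}
For the second formula, extend $\Psi$ to $\Psi(s)\perp\cT$ and differentiate $\Psi A(w)=0$, which gives $G(w)=\Psi_sA(w)$. We use \eqref{eq:AG} to define $W$ at every $v\in C_y$. Thus $W$ is linear in $w$, $W(v)=I$, and $\ker W$ depends only on $(y,s)$. Each $W(w)$ is self-adjoint for $G(v)$, hence diagonalizable with real spectrum.

\begin{lemma}
\label{l:HJ}
There are smooth functions $S(y,\pi)\in\R$ and $\sigma(y,\pi)\in\R^\rho$, with $\pi\in\R^{n+1-k}$ and $\partial_\pi\sigma$ surjective, with the following properties. The extremals are the trajectories with $s=\sigma(y,\pi)$ and $\Psi=\dd_yS(y,\pi)$ for a constant $\pi$, which we call the label. For each $\pi$ the distribution $E_\pi=E(y,\sigma(y,\pi))$ is integrable. Moreover
\begin{equation}
\label{eq:excess}
\dd_yS(y,\pi)\,w^iY_i(y,s)=-\tfrac12\langle G(w)(s-\sigma),s-\sigma\rangle+O(|s-\sigma|^3)\,,
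\end{equation}
where $G$ is evaluated at $s=\sigma(y,\pi)$ and $\Psi=\dd_yS$.
\end{lemma}

\begin{proof}
For fixed $y$, the pairs $(s,\Psi)$ with $\Psi\perp\cT(y,s)$ form a manifold of dimension $n+1-k$. Its tangent vectors satisfy $\delta\Psi\,Y_i=0$ and $\delta\Psi\,A(v)=G(v)\delta s$. Hence it is immersed by $\Psi$, with tangent space $E^\perp$. So the set $N$ of all such $(y,\Psi)$ has equations
\begin{equation*}
\phi_i:=\Psi_{\eta^i}+h_i(y,\Psi_\xi)=0\,,\qquad i=0,\ldots,k\,,
\end{equation*}
and $s$ is a function on $N$, submersive for fixed $y$. The $\phi_i$ are the primary constraints.

Differentiating $\Psi Y_i=0$ along $N$, and using $\Psi\partial_sY_i=0$, we see that the form $Y_i\,\dd\Psi+\Psi\partial_yY_i\,\dd y$ annihilates $TN$. Comparison of the coefficients of $\dd\Psi_\eta$ shows that it equals $\dd\phi_i$. The Hamiltonian field of $\phi_i$ on $N$ is thus $\vec\phi_i=(Y_i,-\Psi\partial_yY_i)$, and the extremals are the curves in $N$ with velocity $\dot\eta^i\vec\phi_i$.

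By (H2), this vector is tangent to $N$ for an open set of values of $(\dot\eta^1,\ldots,\dot\eta^k)$. So $\{\phi_i,\phi_j\}=0$ on $N$, and then everywhere, since these brackets do not involve $\Psi_\eta$. The commuting flows of the $\vec\phi_i$, applied to $N\cap\{\eta=\bar\eta,\ \Psi_\xi=\pi\}$, sweep out a Lagrangian graph $\Psi=\dd_yS(y,\pi)$. These graphs foliate $N$. Let $\sigma(y,\pi)$ be the value of $s$ on them. The fields $\vec\phi_i$ project to the commuting fields $Y_i(y,\sigma(y,\pi))$, so $E_\pi$ is integrable. Finally, \eqref{eq:excess} is Taylor's formula in $s$.
\end{proof}

The functions $S(\cdot,\pi)$ are verification functions in the sense of Carath\'eodory. By \eqref{eq:excess} there is $c>0$ such that, along every trajectory and for every $\pi$,
\begin{equation}
\label{eq:monotone}
-c\,|s-\sigma(y,\pi)|^2\le\frac{\dd}{\dd t}S(y,\pi)\le-c^{-1}|s-\sigma(y,\pi)|^2\,.
\end{equation}
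In particular our extremals satisfy the Pontryagin maximality condition with respect to nearby controls.

In the space of $\zeta=(y,s)$, trajectories are integral curves of $\theta=\dd\xi-Z_i\,\dd\eta^i$. We regard $\nu\in\R^\rho$ as a vector in the $s$ direction, and identify $A(w)\nu$ with its $\xi$ component.

\begin{lemma}
\label{l:Levi}
There is a smooth linear lift $w\mapsto\hat w=(w,\beta(w))$ of $E$ to $\ker\theta$, independent of $x_0$, such that
\begin{equation}
\label{eq:Levi}
\dd\theta(\hat w+\nu,\hat w'+\nu')=A(w)\nu'-A(w')\nu\,.
\end{equation}
Along a trajectory write $\dot\zeta=\hat v+e$, with $e\in\R^\rho$. A field with values in $\ker\theta$ solves the linearization of \eqref{eq:system} if and only if it has the form $\hat w+W(w)e$.
\end{lemma}

\begin{proof}
Choose $\Psi(y,s)\perp\cT$ near $\bar\Psi$, independent of $x_0$. The orbit of the fields $\vec\phi_i$ through $(y,\Psi(y,s))$ is mapped onto an integral manifold of $\theta$ through $(y,s)$. Let $\hat w$ be its tangent vector over $w$. Then $\dd\theta(\hat w,\hat w')=0$, and $\dd\theta=-\dd Z_i\wedge\dd\eta^i$ gives \eqref{eq:Levi}. Any map $\zeta(\tau,\eps)$ satisfies
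\begin{equation}
\label{eq:Cartan}
\partial_\eps\,\theta(\zeta_\tau)-\partial_\tau\,\theta(\zeta_\eps)=\dd\theta(\zeta_\eps,\zeta_\tau)\,.
\end{equation}
So $\hat w+\nu$ solves the linearized system exactly when $A(w)e-A(v)\nu=0$.
\end{proof}

\section{Main Results}

Fix an extremal $\gamma$ through the base point, on a short interval $[a,b]$ with $a<\bar t<b$. A \emph{local function} is a smooth function of $t,x,u$ and finitely many derivatives of $u$, defined near the jet of $\gamma$ at $\bar t$. We write $D$ for the total derivative along trajectories. The arbitrary function $p(t)$ may have any finite number of components. We use three notions of symmetry, one for each of our questions.

\begin{definition}
An \emph{infinitesimal gauge symmetry} is a variation $(R_py,R_pu)$ with $R_pt=0$, linear in $p,\dot p,\ldots,p^{(m)}$ with local functions as coefficients, such that
\begin{equation*}
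D(R_py)=f_y\,R_py+f_u\,R_pu
\end{equation*}
along all trajectories. We extend $R_p$ to a derivation commuting with $D$. It is \emph{complete} if the values $R_py(\bar t)$ along $\gamma$, together with $f$, span $E$. It is \emph{closed} if $[R_p,R_{p'}]=R_{K(p,p')}$ along all trajectories, for a bilinear differential operator $K$ with local functions as coefficients.
\end{definition}

\begin{definition}
\label{d:exact}
An \emph{exact gauge symmetry} consists of local functions $T,X,U,F$, depending smoothly also on small $p,\dot p,\ldots,p^{(m)}$, which reduce to $t,x,u,0$ when these vanish and satisfy
\begin{equation*}
L(t,x,u)+DF=L(T,X,U)\,DT\,,\qquad DX=\varphi(T,X,U)\,DT
\end{equation*}
along all trajectories. Its \emph{displacements} are the vectors $\partial_\eps(F,T,X)|_{\eps=0}$, computed along $\gamma$ at $\bar t$ with $\eps p$ in place of $p$. It is \emph{complete} if they span $E$ together with $f$.
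\end{definition}

\begin{remark}
Definition~\ref{d:exact} contains the smooth gauge symmetries of \cite{Torres} with zero weights. It also allows derivatives of the control, as Noether does, and requires no group property. The condition $R_pt=0$ is the usual passage to evolutionary form \cite[Ch.~5]{Olver}.
\end{remark}

\begin{definition}
A \emph{path} is a curve $y(\tau)$, $\tau\in[a,b]$, with $y_\tau\in C_y$, that is, a reparametrized trajectory. A \emph{gauge transformation} is any map $g$ that sends each trajectory $\gamma'$ in a $C^\infty$ neighborhood of $\gamma$ to a path $g\gamma'$ with the same two end points, and hence the same cost. An interval $[t_1,t_2]\subset(a,b)$ is a \emph{window} of $g$ if
\begin{equation*}
g\gamma'(\bar t)=g\gamma(\bar t)\quad\text{whenever }\gamma'=\gamma\text{ on }[t_1,t_2]\,.
\end{equation*}
A family $g_\eps$ has \emph{displacement} $w$ if $g_\eps\gamma(\bar t)=\bar y+\eps w+o(\eps)$ as $\eps\downarrow0$.
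\end{definition}

\begin{theorem}[The shortest window]
\label{th:window}
Assume \textup{(H1)} and \textup{(H2)}. For $w\in E$ at the base point, let $\mu_-\le\mu_+$ be the extreme eigenvalues of $W(w)$.
\begin{itemize}
\item[(a)] If a family of gauge transformations has displacement $w$ and windows $[t_1(\eps),t_2(\eps)]$, then $w\in E$ and
\begin{equation*}
t_1(\eps)\le\bar t+\eps\mu_-+o(\eps)\,,\qquad t_2(\eps)\ge\bar t+\eps\mu_+-o(\eps)\,.
\end{equation*}
\item[(b)] Every $w\in E$ is the displacement of a family of gauge transformations, obtained from the flow of a symmetric hyperbolic system, with windows
\begin{equation*}
[\,\bar t+\eps\mu_--O(\eps^2),\ \bar t+\eps\mu_++O(\eps^2)\,]\,.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\pi$ be the label of $\gamma$, and let $g$ have window $[t_1,t_2]$. The function $S(\cdot,\pi)$ is constant on $\gamma$, so it has equal values at the ends of $g\gamma$. By \eqref{eq:monotone}, $g\gamma$ is tangent to $E_\pi$. It therefore lies in the same leaf as $\gamma$, and displacements belong to $E$.

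Put $J(y)=-\partial_\pi^2S(y,\pi)$. Write \eqref{eq:excess} for a nearby label $\pi'$, set $s=\sigma(y,\pi)$, and expand in $\pi'-\pi$. This shows that $S$ and $\partial_\pi S$ are constant on the leaf, and that
\begin{equation}
\label{eq:dJ}
\dd J(w)=(\partial_\pi\sigma)^{\top}G(w)\,\partial_\pi\sigma\,,\qquad w\in E_\pi\,.
\end{equation}
We claim that, as quadratic forms,
\begin{equation}
\label{eq:interlace}
J(\gamma(t_1))\le J(g\gamma(\bar t))\le J(\gamma(t_2))\,.
\end{equation}

Fix a vector $\omega$ and $0<\delta<t_1-a$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[a,t_1-\delta]$ and to $0$ on $[t_1,b]$. Let $\gamma_\alpha$ be the solution of \eqref{eq:system} with the same $\eta(t)$ as $\gamma$ and with the feedback
\begin{equation*}
s=\sigma\left(y,\pi+\alpha\chi(t)\omega\right),
\end{equation*}
which equals $\gamma$ on $[t_1,b]$. For small $\alpha$ it is in the domain of $g$. Put $S'=S(\cdot,\pi+\alpha\omega)$. By \eqref{eq:monotone}, along $\gamma_\alpha$ the function $S'$ is constant on $[a,t_1-\delta]$ and loses at most $c_1\delta\alpha^2$ on $[t_1-\delta,t_1]$, with $c_1$ independent of $\delta$ and $\alpha$. It is nonincreasing along the path $g\gamma_\alpha$, which starts at $\gamma_\alpha(a)$. Hence
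\begin{equation*}
S'(g\gamma(\bar t))=S'(g\gamma_\alpha(\bar t))\le S'(\gamma_\alpha(a))\le S'(\gamma(t_1))+c_1\delta\alpha^2\,.
\end{equation*}
The points $g\gamma(\bar t)$ and $\gamma(t_1)$ do not depend on $\alpha$ and lie in one leaf, so the terms of order $0$ and $1$ in $\alpha$ cancel. Divide by $\alpha^2$, let $\alpha\to0$, and then let $\delta\to0$. This gives the first inequality in \eqref{eq:interlace}. Changing the label on $[t_2,t_2+\delta]$ instead, we get
\begin{equation*}
S'(g\gamma(\bar t))\ge S'(\gamma_\alpha(b))\ge S'(\gamma(t_2))-c_1\delta\alpha^2\,,
\end{equation*}
which gives the second.

Now choose $\omega$ so that $\nu=\partial_\pi\sigma\,\omega$ is an eigenvector of $W(w)$ with eigenvalue $\mu$, normalized by $\langle G(v)\nu,\nu\rangle=1$, where $v=\dot\gamma(\bar t)$. Put $j=\langle J\omega,\omega\rangle$. By \eqref{eq:dJ} and \eqref{eq:AG}, $j\circ\gamma$ is nondecreasing, has derivative $1$ at $\bar t$, and
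\begin{equation*}
j(g_\eps\gamma(\bar t))=j(\bar y)+\eps\mu+o(\eps)\,.
\end{equation*}
So \eqref{eq:interlace} forces $t_1(\eps)\le\bar t+\eps\mu+o(\eps)$ and $t_2(\eps)\ge\bar t+\eps\mu-o(\eps)$ for every eigenvalue $\mu$.

\smallskip
(b) Take $p:(a,b)\to\R^{k+1}$ with compact support and $p^i(\bar t)Y_i=w-\mu_-f$ at the base point. Given a trajectory $\gamma'$ near $\gamma$, with components $(\eta',\xi',s')$, put
\begin{equation*}
\eta(\tau,\eps)=\eta'(\tau)+\eps p(\tau)\,,\qquad v=\eta_\tau^iY_i\,,\qquad P=p^iY_i\,,
\end{equation*}
and solve, with initial data $(\xi',s')$ at $\eps=0$,
\begin{equation}
\label{eq:hyp}
\xi_\eps=p^iZ_i\,,\qquad s_\eps=\beta(P)+W(P)\left(s_\tau-\beta(v)\right).
\end{equation}
This is a quasilinear system for $(\xi,s)$. By \eqref{eq:AG}, multiplication of the second equation by $G(v)$, computed with the covector $\Psi(y,s)$ of Lemma~\ref{l:Levi}, makes it symmetric hyperbolic. Its right-hand side vanishes outside the support of $p$, so no boundary conditions are needed and the end points stay fixed.

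We use two standard facts about such systems \cite{Kato}, \cite[Ch.~16]{Taylor}. There is a unique smooth solution for $0\le\eps\le\eps_0$, with $\eps_0$ uniform for nearby data and coefficients. If the data and coefficients of two solutions agree over an interval, then the solutions agree in the region above it bounded by the extreme characteristics of either one.

For $\zeta=(\eta,\xi,s)$ and $e=s_\tau-\beta(v)$, system \eqref{eq:hyp} says that $\zeta_\eps=\hat P+W(P)e$. Also $\zeta_\tau=\hat v+e+\theta(\zeta_\tau)\partial_\xi$. By \eqref{eq:Levi} and \eqref{eq:Cartan}, $\theta(\zeta_\tau)$ solves a linear homogeneous ordinary differential equation in $\eps$. It vanishes for $\eps=0$, hence always, and $y(\cdot,\eps)$ is a path.

Let $\chi$ have compact support in $(a,b)$ and equal $1$ near $\bar t$, and define
\begin{equation*}
g_\eps\gamma'(\tau)=y\left(\tau+\eps\mu_-\chi(\tau),\eps\right).
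\end{equation*}
This family has displacement $w$. The characteristics of \eqref{eq:hyp} are $\dd\tau/\dd\eps=-\mu$, where $\mu$ is $0$ or an eigenvalue of $W(P)$. For the solution issued from $\gamma$, at distance $O(\eps)$ from $(\bar t,0)$, these numbers lie within $O(\eps)$ of $[0,\mu_+-\mu_-]$. The domain of dependence of the point $(\bar t+\eps\mu_-,\eps)$ is therefore contained in the stated window.
\end{proof}

\begin{remark}
The curve $t\mapsto J(\gamma(t))$ is a coordinate form of the Jacobi curve of Agrachev and Gamkrelidze \cite{AGam}. By \eqref{eq:interlace}, transformations with arbitrarily short windows cannot move its points, whereas by \eqref{eq:dJ} a gauge variation outside $\ker W$ does move them.
\end{remark}

\begin{remark}
\label{r:nearby}
Every $(y,u)$ near $(\bar y,\bar u)$ lies on an extremal whose jet is close to that of $\gamma$. To see this, choose a nearby label with $\sigma(y,\pi)=s(y,u)$ and add a small affine function to $(\eta^1,\ldots,\eta^k)$. Our results apply to these extremals as well.
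\end{remark}

\begin{theorem}[Exact gauge symmetries]
\label{th:exact}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{itemize}
\item[(a)] The displacements of every exact gauge symmetry lie in $\ker W$.
\item[(b)] If $\ker W$ has constant dimension near $(\bar y,\bar u)$, there is an exact gauge symmetry whose displacements fill it, with $T,X,F$ depending only on $(t,x,u,p)$.
\item[(c)] A complete exact gauge symmetry exists if and only if all the operators $W(w)$ are scalar at every point near $(\bar y,\bar u)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Shorten $[a,b]$ so that the symmetry is defined along $\gamma$, and cut $p$ off near $a$ and $b$. The formulas $(x_0+F,T,X)$, with $\eps p$ in place of $p$, define gauge transformations with windows $[\bar t-\eps^2,\bar t+\eps^2]$. Theorem~\ref{th:window}(a) gives $w\in E$ and $\mu_-\ge0\ge\mu_+$. Since $W(w)$ is diagonalizable, it is zero.

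(b) By \eqref{eq:Levi}, the vectors $\hat w$ with $w\in\ker W$ are exactly the Cauchy characteristics of $\theta$. Having constant rank, they form an involutive distribution whose sections preserve $\ker\theta$ \cite[Ch.~II]{EDS}. Take a frame $\hat w_j$ of it, independent of $x_0$, and map
\begin{equation}
\label{eq:exp}
\zeta(t)\longmapsto\exp\Big(\sum_jp^j(t)\hat w_j\Big)\zeta(t)\,.
\end{equation}
For fixed $p$ this map preserves $\ker\theta$, and its derivatives in $p$ are characteristic, hence in $\ker\theta$. So for small $p$ and $\dot p$ it takes trajectories to paths. It commutes with translations of $x_0$. Its $y$ component thus has the form $(x_0+F,T,X)$, and the new velocity determines $U$. The displacements are the vectors $\sum p^jw_j$.

(c) Since $W(f)=I$, all $W(w)$ are scalar exactly when $\dim\ker W=k$. If this holds near the base point, apply (b). Conversely, the displacements of a complete symmetry span a space of dimension at least $k$. The same is true on nearby extremal jets, so (a) and Remark~\ref{r:nearby} give $\dim\ker W=k$ near $(\bar y,\bar u)$.
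\end{proof}

For $\rho=1$ the condition in (c) always holds. For $\rho\ge2$, in the normal case, it leaves only the obvious problems. The first step of the next proof is the classical characterization of cones (cf. \cite{AG}).

\begin{corollary}
Assume \textup{(H1)}, \textup{(H2)}, $\rho\ge2$ and $\bar\psi_0\ne0$. A complete exact gauge symmetry exists if and only if the problem has the following form, after a local change of the variables $(t,x)$ and of the controls, and the addition of a total derivative to $L$: there are $k$ unconstrained states, and they enter neither the cost nor the equations of the others.
\end{corollary}

\begin{proof}
In such a problem, adding $p$ to the $k$ states is an exact gauge symmetry. It is complete by Theorem~\ref{th:exact}(a).

Conversely, suppose that $E=\ker W\oplus\R Y$, where $Y=v^iY_i(y,s)\in C_y$ with constant $v^i$. Let $w(y,s)$ be a section of $\ker W$. Since $A(w)=0$, its derivatives in $s$ lie in $E$, so $\partial_\nu w\equiv l(\nu)Y$ modulo $\ker W$ for a linear form $l$. Differentiating again, $\partial_{\nu'}\partial_\nu w\equiv l(\nu)A(Y)\nu'$ modulo $E$. This is symmetric in $\nu,\nu'$, and $\rho\ge2$, so $l=0$.

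Thus $\Delta=\ker W$ does not depend on $s$. Its sections $w(y)$ lift to the characteristics $\hat w$. Hence $\Delta$ is involutive and its flows preserve the field of cones $C_y$. By Lemma~\ref{l:ruling}, each $C_y$ is also locally invariant under translation by $\Delta$.

As $\bar\psi_0\neq0$, we have $\partial_{x_0}\notin E$. So $\Delta$ has a full set of first integrals $x_0-\Phi(t,x)$, $\tilde t(t,x)$, $\tilde x(t,x)$, with $\dd\tilde t(f)>0$. The cones $C_y$ are locally the preimages of cones in the space of these integrals, which is the asserted form.
\end{proof}

\begin{theorem}[Closure of the gauge algebra]
\label{th:closed}
Assume \textup{(H1)} and \textup{(H2)}. A complete infinitesimal gauge symmetry always exists. There is one that is complete and closed if and only if the operators $W(w)$, $w\in E$, commute at every point near $(\bar y,\bar u)$. In that case it can be chosen with $[R_p,R_{p'}]=0$.
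\end{theorem}

\begin{remark}
The existence statement is the usual infinitesimal converse, and \eqref{eq:open} below is the optimal control form of the term found in \cite{GP,LM}. The new point is that no other choice of generators, of any order and in any finite number, removes this term.
\end{remark}

\begin{proof}
For $p=(p^1,\ldots,p^k)$ put $w=\sum_{i\ge1}p^iY_i$ and $R_p\zeta=\hat w+W(w)e$. This determines $R_pu$, because $u$ is a function of $(\zeta,\dot\eta)$. By Lemma~\ref{l:Levi} it is a complete infinitesimal gauge symmetry. Since $\theta(R_p)=0$, formula \eqref{eq:Levi} gives
\begin{equation}
\label{eq:open}
\theta([R_p,R_{p'}])=-\dd\theta(R_p,R_{p'})=-A(v)\,[W(w),W(w')]\,e\,.
\end{equation}
If the operators commute, then $[R_p,R_{p'}]$ is a solution of the linearized system with values in $\ker\theta$. It annihilates $\eta$, because $R_p\eta=(0,p)$. By Lemma~\ref{l:Levi} it is zero.

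Now let $R_p$ be any closed infinitesimal gauge symmetry. Fix a label $\pi$ and write $S=S(\cdot,\pi)$. Replace $s$ by $s-\sigma(y,\pi)$, and $\xi$ by first integrals $z$ of $E_\pi$. The system becomes
\begin{equation}
\label{eq:adapted}
\dot z=\dot\eta^i\tilde Z_i(y,s)\,,\quad\tilde Z_i(y,0)=0\,,\qquad DS=-\tfrac12\langle Gs,s\rangle+O(|s|^3)\,,
\end{equation}
with $G=G(y,\dot\eta)>0$. Put $B(w)=w^i\partial_s\tilde Z_i(y,0)=\dd z\circ A(w)$. Then $B(v)$ is injective and $B(w)=B(v)W(w)$.

We use $t$, $z$ and the derivatives of $\eta^1,\ldots,\eta^k,s$ as coordinates on jets of trajectories. The jets of the extremals with label $\pi$ form the set $\cZ=\{s=\dot s=\cdots=0\}$. We write $O_j$ for functions that vanish to order $j$ on $\cZ$. If $p$ has compact support in an interval on which the jets of a trajectory are in the domain of $R_p$, then
\begin{equation}
\label{eq:int}
\int R_p(DS)\,\dd t=\int D(R_pS)\,\dd t=0\,.
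\end{equation}
Given an extremal with label $\pi$, we apply this to the trajectories with the same $\eta(t)$, the same initial point, and $s=\alpha\nu(t)$.

\smallskip
\emph{Step 1: $R_p$ is tangent to $\cZ$.} The terms of order $\alpha$ in \eqref{eq:int} give $\int\langle G\nu,R_ps\rangle\dd t=0$ for all $\nu(\cdot)$. So $R_ps=0$ along the extremal. By \eqref{eq:adapted}, $R_pz$ is then constant, and it vanishes outside the support of $p$. The jet of $p$ at a point is arbitrary, so $R_ps$ and $R_pz$ vanish on $\cZ$ for all $p$. Since $\pi$ is arbitrary,
\begin{equation}
\label{eq:inE}
R_py\in E\quad\text{along every extremal.}
\end{equation}
We may now write
\begin{equation*}
R_ps=\cA_ps+O_2\,,\qquad R_pz=\cB_ps+O_2\,,\qquad\cA_p=\sum_{j=0}^{\ell}M_j(p)D^j\,.
\end{equation*}
Here $\cA_p$ and $\cB_p$ are matrix differential operators whose coefficients are functions on $\cZ$, linear in the jet of $p$. We take $\ell\ge1$ as small as possible.

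\smallskip
\emph{Step 2: the leading coefficient.} The terms of order $\alpha^2$ in \eqref{eq:int} give
\begin{equation*}
\int\left\langle\nu,\left(G\cA_p+\tfrac12R_pG\right)\nu\right\rangle\dd t=0\quad\text{for all }\nu(\cdot)\,.
\end{equation*}
The operator in this integral is thus formally skew-adjoint. So $GM_\ell(p)$ is symmetric if $\ell$ is odd and skew-symmetric if $\ell$ is even. As $G>0$, at each point of $\cZ$
\begin{equation}
\label{eq:trace}
\tr M_\ell(p)^2=0\quad\text{implies}\quad M_\ell(p)=0\,.
\end{equation}

\smallskip
\emph{Step 3: closure forces $\ell=1$.} Both $D$ and $R_p$ are tangent to $\cZ$, so they preserve the class $O_2$. Hence
\begin{equation*}
R_pR_{p'}s=\cA_{p'}\cA_ps+\sum_{j\le\ell}\left(R_pM_j(p')\right)s^{(j)}+O_2\,.
\end{equation*}
The linear part of $R_{K(p,p')}s$ also has order at most $\ell$. Therefore
\begin{equation}
\label{eq:order}
[\cA_p,\cA_{p'}]\quad\text{has order at most }\ell\,.
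\end{equation}
Suppose that $\ell\ge2$. Then the coefficient of $D^{2\ell-1}$ in this commutator vanishes. With $M=M_\ell(p)$ and $M'=M_\ell(p')$, this coefficient is
\begin{equation*}
\ell\,(M\dot M'-M'\dot M)+[M,M_{\ell-1}(p')]+[M_{\ell-1}(p),M']\,,
\end{equation*}
so $\tr(M\dot M'-M'\dot M)=0$.

Write $M_\ell(p)=\sum_{j\le d}Q_j(p^{(j)})$, with $Q_d$ not identically zero. Choose a point of $\cZ$, with time $t_0$, and a vector $q$ such that $Q_d(q)\ne0$ there. Take
\begin{equation*}
p=q\,\frac{(t-t_0)^d}{d!}\,,\qquad p'=q\,\frac{(t-t_0)^{d+1}}{(d+1)!}\,.
\end{equation*}
At the chosen point $M'=0$ and $M=\dot M'=Q_d(q)$. So $\tr M^2=0$, contradicting \eqref{eq:trace}. Hence $\ell=1$, and the coefficient of $D^2$ in \eqref{eq:order} gives
\begin{equation}
\label{eq:commute}
[M_1(p),M_1(p')]=0\,.
\end{equation}

\smallskip
\emph{Step 4: $M_1(p)=W(R_py)$.} Applying $R_p$ to the first equation in \eqref{eq:adapted} gives
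\begin{equation*}
D\circ\cB_p=B(v)\cA_p+R_p\left(B(v)\right).
\end{equation*}
The right-hand side has order at most one. So $\cB_p$ has order zero and equals $B(v)M_1(p)$.

Take a point of $\cZ$, with time $t_0$, and the extremals with the same $\eta(t)$, the same $y(t_0)$, and labels $\pi+\alpha\omega$. At $t_0$ they have $s=\alpha\nu+O(\alpha^2)$, where $\nu=\partial_\pi\sigma\,\omega$ is arbitrary, and all $s^{(j)}$ are $O(\alpha)$. By \eqref{eq:inE} they satisfy $R_pz=(R_p\eta^i)\tilde Z_i(y,s)$. Differentiation at $\alpha=0$ gives $\cB_p\nu=B(R_py)\nu$. Since $B(v)$ is injective, $M_1(p)=W(R_py)$.

\smallskip
By \eqref{eq:commute}, the operators $W(R_py)$ commute at every extremal jet near that of $\gamma$. If $R_p$ is complete, then by \eqref{eq:inE} and continuity the vectors $R_py$ and $f$ span $E$ at these jets. Since $W(f)=I$, Remark~\ref{r:nearby} finishes the proof.
\end{proof}

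\section{Examples}
\label{sec:examples}

In all three examples $\dot x=u$ and $L$ depends only on $u$, so (H2) holds. If $\kappa(u)$ is a null vector of $L_{uu}$, then $W(f_u\kappa)$ is the Jacobian $\kappa_u$ taken modulo $\ker L_{uu}$.

\subsection*{A closed algebra that does not integrate in finite order}
Let
\begin{equation*}
L=\frac{u_1^2}{u_2}+u_3^2\,,\qquad u_2>0\,.
\end{equation*}
This Lagrangian is convex, with $\rho=2$, $k=1$ and $\kappa=(u_1,u_2,0)$. Its Euler-Lagrange expressions $\mathcal{E}_j$ satisfy the Noether identity $\dot x_1\mathcal{E}_1+\dot x_2\mathcal{E}_2\equiv0$. We find $W(f_u\kappa)=\operatorname{diag}(1,0)$, so $\ker W=0$. The gauge algebra closes, but every exact gauge symmetry, of any order, has zero displacement along every extremal.

The obvious finite transformation replaces $(x_1,x_2)(t)$ by $(x_1,x_2)(t+\eps p(t))$ and leaves $x_3(t)$ alone. Theorem~\ref{th:window} says that its nonlocality cannot be reduced to first order in $\eps$.

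\subsection*{An algebra that cannot be closed}
Let
\begin{equation*}
L=q^{\top}P^{-1}q\,,\qquad q=\begin{pmatrix}u_1\\u_2\end{pmatrix},\quad P=\begin{pmatrix}1+u_3&u_4\\u_4&1-u_3\end{pmatrix},\quad u_3^2+u_4^2<1\,.
\end{equation*}
It is convex, since $L=\max_s(2s^{\top}q-s^{\top}Ps)$, with the maximum at $s=P^{-1}q$. Here $\rho=k=2$. The null vectors are $(\delta q,\delta P)=(Qs,Q)$, with $Q$ symmetric and traceless, and the corresponding operators are $QP^{-1}$. Together with $I$ they span the space of all $QP^{-1}$ with $Q$ symmetric. This space is conjugate to that of all symmetric $2\times2$ matrices, so it is not commutative. Thus the problem has two Noether identities, but near no extremal does it have a complete closed infinitesimal gauge symmetry.

\subsection*{Convexity is needed}
The Hessian of $L=u_1u_2+u_3u_1^2$ has rank two and is indefinite. Its null vector $\kappa=(0,-2u_1,1)$ gives a nonzero nilpotent operator $W(f_u\kappa)$. Nevertheless
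\begin{equation*}
T=t\,,\qquad X=(x_1,\ x_2-2pu_1,\ x_3+p)\,,\qquad U=DX\,,\qquad F=-pu_1^2
\end{equation*}
is a complete exact gauge symmetry. So Theorem~\ref{th:exact} fails without the sign condition in (H1).

\section{Concluding Remarks}

Under (H1) and (H2), the converse of the second Noether theorem has three distinct levels. The infinitesimal symmetries always exist. They can be closed when $W$ is commutative, and integrated in finite order when $W$ is scalar. In particular the first-order invariance suggested at the end of \cite{Torres} is strictly weaker than exact invariance, once derivatives of the control are admitted in both.

Neither obstruction is visible in phase space. The constraints $\phi_i$ commute, so the action $\int(\Psi\dot y-v^i\phi_i)\,\dd\tau$, with $\Psi$ and $v^i$ as independent variables, is invariant up to a boundary term under $\exp(p^i\vec\phi_i)$ combined with $v^i\mapsto v^i+\dot p^i$. The obstructions appear when the multipliers are eliminated and one asks for transformations of the admissible pairs themselves.

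We have not treated secondary constraints, points where the rank of $H_{uu}$ changes, controls on the boundary of a closed control set, or the nonzero weights of \cite{Torres}. For indefinite $H_{uu}$, the last example shows that the criterion for exact symmetries must be different.

\end{document}
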